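# How Much Should a Cache Hit Count? Exact Guarantees for Greedy Path Replication

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy path replication is the eviction policy that Ioannidis and Yeh proposed for caching networks. It ranks items by a moving average of the cost of their misses, and gives no credit for hits. We ask whether this omission hurts, by letting a hit earn a fraction $\kappa\in[0,1]$ of the cost that it saves. For Poisson requests over fixed paths, we determine the exact fraction of the optimal caching gain that is guaranteed from every initial state, in the limit of slow averaging. With paths of at most $d$ hops, the original policy guarantees exactly $1/d-1/(4d^2)$, and for $d\ge2$ no choice of $\kappa$ changes this. Once each node privately randomizes its ranking, ignoring hits guarantees exactly $1-(d/(d+1))^{d+1}>1-1/e$, without control messages or prefetching. Over networks of all depths, the randomized policy guarantees $1-1/e$ if and only if $\kappa\le1-e/4\approx0.32$. We determine its ratio for every $\kappa\in[0,1]$. The ratio is $1/(1+\sqrt\kappa)$ for $\kappa\ge0.36$, and so falls to $1/2$ when hits are credited in full.

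## 1. Introduction

In a *caching network*, a request travels along a fixed path until it meets a copy of the item that it seeks. The item then returns along the same path. The *caching gain* is the routing cost saved by intermediate copies, and the aim is to maximize it using local decisions.

Ioannidis and Yeh [1] gave two distributed algorithms for this problem. The first, projected gradient ascent, attains a $1-1/e$ fraction of the optimal gain. It uses synchronized periods and control messages, and it fetches items that nobody is currently requesting. The second, *greedy path replication* (GRD), needs none of these. Each node averages the upstream cost of the responses passing through it, and keeps the items with the largest averages. In their simulations GRD obtained at least 95% of the gain of the first algorithm, and they left its analysis open.

GRD has a peculiar feature. LRU and LFU reward a stored item whenever it is hit. Under GRD, a stored item causes no upstream cost, so its score decays however useful it is. This looks like a defect with an obvious remedy: credit each hit with the cost that it saves, so that the scores estimate the true gradient of the gain. We therefore ask: *how much should a hit count?*

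Let a hit earn a fraction $\kappa\in[0,1]$ of its saving. We work in the model of [1], and measure a policy by the fraction of the optimum that it guarantees from every initial state as the averaging becomes slow (Section 3.3). Our contributions are the following.

- We determine the ratio of GRD. With paths of at most $d$ hops it is exactly $1/d-1/(4d^2)$. Thus GRD, like LRU, can be arbitrarily suboptimal. For $d\ge2$, crediting hits leaves this ratio unchanged. The loss comes from caches that move in lockstep.
- We break the lockstep by private randomization. With hits still ignored, the ratio becomes exactly $1-(d/(d+1))^{d+1}$, which exceeds $1-1/e$. This policy is asynchronous, sends no control messages, and stores only passing items.
- We determine the ratio $\alpha(\kappa)$ of the randomized policy over networks of unrestricted depth. It is $1-1/e$ precisely when $\kappa\le1-e/4$, and it is $1/(1+\sqrt\kappa)$ when $\kappa\ge0.36$. The obvious remedy therefore *lowers* the guarantee to $1/2$.

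| Ratio over all networks | Hits ignored | Hits fully credited |
|---|---|---|
| Deterministic ranking | $0$ | $0$ |
| Randomized ranking | $1-1/e$ | $1/2$ |

The main difficulty is that caches are correlated, and their dynamics are not known to converge. Our guarantees hold for the actual stochastic processes over finite horizons. They assume neither convergence nor a mean-field approximation.

Section 2 reviews related work, and Section 3 gives the model. Section 4 proves a static inequality, which Section 5 uses in analyzing the policies. Section 6 constructs matching worst-case networks, and Section 7 concludes.

## 2. Related Work

The closest work is [1], whose Algorithm 3 is our GRD with $\kappa=0$. Its authors observe that fixed points of the associated fluid dynamics, if they exist, maximize a concave relaxation of the gain. This does not conflict with our results. Stored items earn nothing, so an integral fixed point exists only if all scores vanish at every node that has a slot.

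The gradient algorithm of [1] builds on pipage rounding [2, 3]. With paths of $d$ hops its analysis gives $1-(1-1/d)^d$. Our ratio for $\kappa=0$ is the same expression with one more hop. Later algorithms attain sublinear $(1-1/e)$-regret against adversarial requests [4, 5]. The policy $q$LRU-$\Delta$ [6] rewards hits by their marginal gain, and is asymptotically optimal in steady state under two modeling approximations. We know of no earlier approximation ratio for GRD.

The value $1/2$ is familiar from equilibria with marginal-contribution utilities [7] and from stationary points of the multilinear relaxation [8]. For coverage objectives, Gairing [9] and Filmus and Ward [10] reach $1-1/e$ with rewards that depend on how many times an element is covered. Paccagnan and Marden [11] compute the exact price of anarchy of such rules. A request that stops at the first copy does not reveal this count. Our static inequality follows the smoothness method [12], and, as in [11], duality leads to matching instances.

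For $\kappa=0$, the scores track the vector with entries $(1-y_j)\partial_jF$, where $F$ is the multilinear gain. This vector also drives the continuous greedy algorithms [13, 14], which start from the empty solution and stop at a prescribed time. Our policies run indefinitely from arbitrary states.

The randomization that we use is the perturbed-leader rule [15], applied to caching in [16]. The potential in Lemma 5 is standard for that rule and for stochastic fictitious play [17]. Lockstep resembles the miscoordination of deterministic fictitious play [18].

## 3. Model

### 3.1 Caches, Requests, and Caching Gain

Items have equal size, and each is stored permanently at its designated sources. Node $v$ has $c_v$ further slots. A *pair* $j=(v,i)$ consists of a node $v$ and an item $i$ for which $v$ is not a source. There are $n$ pairs, and without loss of generality at least $c_v$ of them belong to $v$. Let $\mathcal D_1\subseteq\{0,1\}^n$ be the set of allocations with $c_v$ ones at each node $v$, and let $\mathcal D_2$ be its convex hull.

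A request $(i,p)$ follows a simple path $p_1,\dots,p_K$, on which $p_K$ is the only source of $i$. Requests arrive as independent Poisson processes of rates $\lambda_{(i,p)}$. Each is served instantly by the first node that stores $i$, and the response pays a weight $w_{uv}\ge0$ on every edge $(u,v)$ that it crosses. The *depth* of the network is the largest value of $K-1$. Let $\Lambda$ be the total request rate, and $W$ the largest total weight of a return path.

A *hop* is a triple $h=(i,p,k)$ with $1\le k<K$. Its weight is $a_h=\lambda_{(i,p)}w_{p_{k+1}p_k}$. We write $j\in h$ when $j$ is one of $(p_1,i),\dots,(p_k,i)$. For $X\in[0,1]^n$ and $j\in h$, put
$$m_h(X)=\prod_{l\in h}(1-x_l),\qquad u_{hj}(X)=x_j\prod_{l\in h,\ l\ne j}(1-x_l).$$
For integral $X$, the first quantity indicates that the response crosses the hop. The second indicates that copy $j$ alone prevents this. The caching gain is
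$$F(X)=\sum_ha_h\bigl(1-m_h(X)\bigr).$$
Fix a maximizer $X^*\in\mathcal D_1$. Write $\mathrm{OPT}=F(X^*)$ and $\mathcal O=\{h:m_h(X^*)=0\}$.

### 3.2 Scores and Hit Credits

Each pair has a score $z_j$. It decays exponentially at rate $\beta\in(0,1/2]$, and jumps by $\beta$ times each credit that the pair receives. A request for item $i$ creates two kinds of credit, both computed before any cache changes.

- *Miss credit.* Each node that receives the response credits $i$ with the weight that the response has accumulated so far.
- *Hit credit.* The serving node, unless it is the source, credits $i$ with $\kappa$ times the weight separating it from the next copy upstream.

A hit credit requires a probe sent upstream. No probe is needed when $\kappa=0$. Under an integral allocation $X$, pair $j$ receives credit at mean rate
$$g_j(X)=\sum_{h\ni j}a_h\bigl(m_h(X)+\kappa u_{hj}(X)\bigr)=\bigl(1-(1-\kappa)x_j\bigr)\,\partial_jF(X).\tag{1}$$
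We use the same formula on $[0,1]^n$. The pairs of a hop belong to distinct nodes. Hence, if a random allocation is independent across nodes and has mean $Y$, then $m_h$, $F$ and $g$ have expectations $m_h(Y)$, $F(Y)$ and $g(Y)$.

### 3.3 Performance Ratios

The scores remember roughly the last $1/\beta$ time units. For $T\ge1$ and a process $f$, define
$$\mathbb A[f]=\frac\beta T\int_0^{T/\beta}\mathbb Ef(t)\,dt,\qquad \tilde f(t)=\int_0^t\beta e^{-\beta(t-s)}f(s)\,ds.$$
Let $X(t)$ and $Z(t)$ be the cache contents and the scores. Initial scores may be arbitrary in $[0,\Lambda W]$. A *cold start* has zero scores and empty caches.

The *ratio* of a policy on a class of networks is the largest $\rho$ such that every network in the class satisfies
$$\liminf_{T\to\infty}\ \liminf_{\beta\to0}\ \inf_{\text{initial state}}\mathbb A[F(X)]\ \ge\ \rho\cdot\mathrm{OPT}.$$
We include all initial states because an adaptive policy must recover from whatever earlier demand has left behind.

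Norms are $\ell_1$ norms. The notation $O(\cdot)$ hides factors polynomial in $n,\Lambda,W$, uniformly in $\beta$, $T$, time and the initial state.

## 4. A Static Inequality

We first identify the ratio that independent caches should attain. For $\mu\ge0$, let
$$P(\mu)=\inf_{s\ge0}\bigl[1-e^{-s}+\mu(1-s)e^{-s}\bigr],\qquad S(\mu)=\min_{0\le y\le1}\bigl[y+\mu\bigl((1-y)^2-\kappa y^2\bigr)\bigr],$$
and define
$$\alpha(\kappa)=\sup_{\mu\ge0}\ \min\{P(\mu),S(\mu)\}.\tag{2}$$
Here $P$ describes a hop protected by many caches, each of which rarely stores the item. The function $S$ describes a hop protected by a single cache.

**Lemma 1.** *The supremum in (2) is attained at some $\mu_\kappa\le1$. The function $\alpha$ is nonincreasing on $[0,1]$. It equals $1-1/e$ if and only if $\kappa\le1-e/4$, and it equals $1/(1+\sqrt\kappa)$ for $0.36\le\kappa\le1$.*

*Proof.* Both $P$ and $S$ are continuous and concave in $\mu$. The function $S$ is nonincreasing in $\kappa$, and therefore so is $\alpha$. Differentiation gives $P(\mu)=\mu$ for $\mu\le1/2$, and $P(\mu)=1-\mu e^{1/\mu-2}$ otherwise. Thus $P$ has its unique maximum, $1-1/e$, at $\mu=1$.

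Taking $y=1/(1+\sqrt\kappa)$ shows that $S\le1/(1+\sqrt\kappa)$. For $\kappa>0$, equality holds at $\mu=1/(2\sqrt\kappa)$, where this $y$ is a stationary point of the convex function being minimized. So for $\kappa\ge1/4$ both $P$ and $S$ are nonincreasing on $[1,\infty)$, and the supremum is attained in $[0,1]$.

Next, $S(1)=1-1/(4(1-\kappa))$ for $\kappa\le1/2$, and $S(1)=1-\kappa$ otherwise. Hence $S(1)\ge1-1/e$ exactly when $\kappa\le1-e/4$. In that range, which includes all $\kappa<1/4$, we may take $\mu_\kappa=1$. Outside it, $\alpha<1-1/e$.

Finally, let $r=\sqrt\kappa$. The inequality $P(1/(2r))\ge1/(1+r)$ is equivalent to
$$\ln\frac{2r^2}{1+r}+2-2r\ge0.$$
The left side is concave in $r$, vanishes at $r=1$, and equals $\ln0.45+0.8>0$ at $r=0.6$. ∎

**Lemma 2.** *For every $Y\in[0,1]^n$,*
$$F(Y)+\mu_\kappa\langle X^*-Y,g(Y)\rangle\ge\alpha(\kappa)\,\mathrm{OPT}.$$
*If $\kappa=0$ and the depth is at most $d$, then $\mu_0=1$, and $\alpha(0)$ may be replaced by*
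$$\gamma_d=1-\Bigl(\frac d{d+1}\Bigr)^{d+1}.$$

*Proof.* Put $q_h=m_h(Y)$ and $A_h=\sum_{j\in h}y_j\bigl(q_h+\kappa u_{hj}(Y)\bigr)$. By (1),
$$\langle Y,g(Y)\rangle=\sum_ha_hA_h,\qquad\langle X^*,g(Y)\rangle\ge\sum_{h\in\mathcal O}a_hq_h.$$
Since $\kappa\le1$, we have $A_h\le\sum_ju_{hj}(Y)\le1-q_h$. Each hop outside $\mathcal O$ therefore contributes at least $a_h(1-q_h-\mu_\kappa A_h)\ge0$. It remains to show, for each hop, that
$$1-q+\mu_\kappa(q-A)\ge\alpha(\kappa).\tag{3}$$

By continuity we may assume that $0<y_j<1$ for all $j$. Put $s_j=-\ln(1-y_j)$ and $s=\sum_{j\in h}s_j$. Then $q=e^{-s}$ and $A=q\sum_j\phi(s_j)$, where
$$\phi(t)=\kappa(e^t-1)+(1-\kappa)(1-e^{-t}).$$
The derivative $\phi'$ is convex and $\phi'(0)=1$. So $\phi(t)/t=\int_0^1\phi'(rt)\,dr$ is convex, with value $1$ at zero. It follows that $\phi(s_j)/s_j\le\max\{1,\phi(s)/s\}$, and hence
$$A\le\max\{se^{-s},\ \phi(s)e^{-s}\}.$$
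If the first term is the larger, the left side of (3) is at least $P(\mu_\kappa)$. The second term equals $y(1-y)+\kappa y^2$ for $y=1-q$. If it is the larger, the left side is at least $S(\mu_\kappa)$. This proves (3).

For $\kappa=0$, the left side of (3) is $1-qb$, where $b=\sum_{j\in h}y_j$. The arithmetic–geometric mean inequality gives $qb\le b(1-b/d)^d\le(d/(d+1))^{d+1}$. ∎

## 5. Distributed Adaptive Caching

We use two identities for moving averages. For $[0,1]$-valued processes $f_1,f_2$, integrating the derivatives of $\tilde f_1$ and $\tilde f_1\tilde f_2$ gives
$$\mathbb A[\tilde f_1]=\mathbb A[f_1]+O(1/T),\qquad\mathbb A[f_1\tilde f_2+f_2\tilde f_1]=2\mathbb A[\tilde f_1\tilde f_2]+O(1/T).\tag{4}$$

### 5.1 Greedy Path Replication Suboptimality

Under $\mathrm{GRD}(\kappa)$, a node admits a passing item if it has a free slot. Otherwise it admits the item if its updated score exceeds the lowest stored score, and evicts an item with that lowest score. The initial contents of each cache are required to maximize its total score. A request raises at most one score per node, so this property persists.

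The weakness of this rule is easy to see. Take a line of $d$ one-slot caches followed by a source, with unit edge weights. Let the first node request $d$ items at unit rate. From a cold start with $\kappa=0$, the score vectors of the nodes stay proportional, so all caches always hold the same item. The gain is at most $d$, whereas $\mathrm{OPT}=d(d+1)/2$. The true worst case is about twice as bad.

**Theorem 1.** *Let $\kappa\in[0,1]$ and $d\ge1$, with $\kappa=0$ if $d=1$. Put $\rho_d=1/d-1/(4d^2)$. On every network of depth at most $d$, and from every initial state, $\mathrm{GRD}(\kappa)$ satisfies*
$$\mathbb A[F(X)]\ge\rho_d\,\mathrm{OPT}-O(\sqrt\beta+1/T).$$
*Its ratio on these networks is exactly $\rho_d$.*

*Proof.* We prove the inequality here, and tightness in Section 6.1. Let $\zeta(t)=e^{-\beta t}Z(0)+\widetilde{g(X)}(t)$. The difference $z_j(t)-\zeta_j(t)$ is an integral against the compensated request process. Its integrand at time $s$ is predictable and bounded by $\beta We^{-\beta(t-s)}$. It therefore has mean zero and variance at most $\beta\Lambda W^2/2$, so
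$$\mathbb E\|Z(t)-\zeta(t)\|=O(\sqrt\beta).\tag{5}$$
Since $\langle X^*-X,Z\rangle\le0$ at all times, we obtain
$$\mathbb A\bigl[\langle X^*-X,\widetilde{g(X)}\rangle\bigr]\le O(\sqrt\beta+1/T).\tag{6}$$

Fix a hop $h$. Write $m=m_h(X)$, $u=\sum_ju_{hj}(X)$ and $\nu=\sum_{j\in h}x_j$. Thus $m$ indicates $\nu=0$, and $u$ indicates $\nu=1$. As $\kappa\le d-1$, we have $\nu\le d(1-m)-\kappa u$. The coefficient of $a_h$ in $\langle X,\widetilde{g(X)}\rangle$ is therefore at most
$$\nu\tilde m+\kappa(1-m)\tilde u\le d(1-m)\tilde m+\kappa(\tilde u-m\tilde u-u\tilde m).$$
Put $H=1-\tilde m$, and note that $0\le\tilde u\le H$. By (4), up to $O(1/T)$, the average of the right side is
$$\mathbb A\bigl[dH(1-H)+\kappa\tilde u(2H-1)\bigr]\le\mathbb A\bigl[dH(1-H)+\kappa H(2H-1)_+\bigr].$$

The coefficient of $a_h$ in $\langle X^*,\widetilde{g(X)}\rangle$ is at least $(1-H)\mathbf 1_{h\in\mathcal O}$. Its coefficient in $\mathbb A[F(X)]$ is $\mathbb A[H]+O(1/T)$. Adding $1/d$ times the left side of (6) to $\mathbb A[F(X)]$ gives
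$$\mathbb A[F(X)]\ge\sum_ha_h\,\mathbb A\Bigl[H^2-\frac\kappa dH(2H-1)_++\frac{1-H}d\mathbf 1_{h\in\mathcal O}\Bigr]-O(\sqrt\beta+1/T).$$
The bracket is nonnegative because $(2H-1)_+\le H$. Now let $h\in\mathcal O$. If $\kappa=0$ or $H\le1/2$, the bracket equals $(H-\frac1{2d})^2+\rho_d$. Otherwise $d\ge2$, and the bracket is at least $(1-\frac2d)H^2+\frac1d\ge\rho_d$. ∎

### 5.2 Randomized Greedy Path Replication

#### 5.2.1 Algorithm Overview

The policy $\mathrm{RGRD}(\kappa)$ keeps the scores of Section 3.2, and ranks them after adding private noise. Set $\sigma=\beta^{1/4}$. Each node $v$ acts as follows.

1. At time zero, and at the ticks of a private Poisson clock of rate $\sqrt\beta$, draw a fresh vector $\xi_v$ with independent entries uniform on $[0,\sigma]$.
2. Make the $c_v$ largest entries of $z_v+\xi_v$ the *targets* until the next tick. Evict stored items that are not targets.
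3. Admit a passing item if and only if it is a target.

A slot may stay empty until its target passes. If $\kappa>0$, a probe stops at the next node that *targets* the item, or at the source. Let $B(t)\in\mathcal D_1$ be the vector of targets, so that $X(t)\le B(t)$. Put
$$\varepsilon=\beta^{1/4}\ln(1/\beta).$$

**Theorem 2.** *On every network of depth at most $d$, and from every initial state, $\mathrm{RGRD}(0)$ satisfies*
$$\mathbb A[F(X)]\ge\gamma_d\,\mathrm{OPT}-O(\varepsilon+1/T).$$
*Its ratio on these networks is exactly $\gamma_d=1-(d/(d+1))^{d+1}$.*

**Theorem 3.** *Let $\kappa\in[0,1]$. On every network, and from every initial state, $\mathrm{RGRD}(\kappa)$ satisfies*
$$\mathbb A[F(X)]\ge\alpha(\kappa)\,\mathrm{OPT}-O(\varepsilon+1/T).$$
*Its ratio over all networks is exactly $\alpha(\kappa)$. In particular, the ratio is $1-1/e$ if and only if $\kappa\le1-e/4$.*

For a suitable $\beta$, an additive error $\delta$ is thus reached in time polynomial in $n,\Lambda,W$ and $1/\delta$. Letting $T\to\infty$ with $\beta$ fixed gives the corresponding long-run guarantees.

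#### 5.2.2 From Targets to Independent Caches

For this policy, define
$$\zeta(t)=e^{-\beta t}Z(0)+\widetilde{g(B)}(t),\qquad\text{so that}\qquad\zeta'=\beta\bigl(g(B)-\zeta\bigr).$$
The entries of $\zeta$ stay in $[0,\Lambda W]$.

**Lemma 3.** *Estimate (5) holds for $\mathrm{RGRD}(\kappa)$, and $\mathbb A[F(X)]=\mathbb A[F(B)]+O(\sqrt\beta)$.*

*Proof.* Call a request *irregular* if $X$ and $B$ would serve it at different nodes. Every other request has exactly the credits and the cost that it would have under $B$.

An irregular request fills an empty targeted slot, and a tick at $v$ creates at most $c_v$ such slots. An interval of length $L$ therefore contains at most $n(1+L\sqrt\beta)$ irregular requests in expectation. Each changes the cost by at most $W$, which proves the second claim.

For the first claim, the proof of (5) applies to the credits computed under $B$. An irregular request at time $s$ adds an error of at most $\beta We^{-\beta(t-s)}$ to each score at time $t$. Summing over blocks of length $1/\beta$ bounds the expected total error by $O(\sqrt\beta)$. ∎

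Let $\mathrm{top}(z)\in\mathcal D_1$ select the $c_v$ largest entries at each node $v$. With $\xi$ uniform on $[0,\sigma]^n$, define
$$\pi(z)=\mathbb E\,\mathrm{top}(z+\xi),\qquad Y(t)=\pi(\zeta(t))\in\mathcal D_2.$$
Let $\mathcal F_t$ be the history up to time $t$, and put $\tau=\beta^{-1/2}\ln(1/\beta)$.

**Lemma 4.** *For each $t\ge0$ there is a uniform $\xi\in[0,\sigma]^n$, independent of $\mathcal F_t$, such that*
$$\Pr\bigl[B(t+\tau)\ne\mathrm{top}(\zeta(t)+\xi)\bigr]=O(\varepsilon).$$
*Moreover, $\|Y(t+\tau)-Y(t)\|=O(\varepsilon)$.*

*Proof.* Let $\xi_v$ be the last vector drawn by $v$ in $(t,t+\tau]$. If there is none, which has probability $\beta$, use an auxiliary independent draw. Then $\xi$ is independent of $\mathcal F_t$, the requests and the clocks.

Let $R$ be the number of requests in this interval. Throughout the interval, the distance of the score vector from $\zeta(t)$ is at most
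$$\Delta=\|Z(t)-\zeta(t)\|+\beta\tau\|Z(t)\|+\beta nWR.$$
This variable is independent of $\xi$, and $\mathbb E\Delta=O(\beta\tau)$ by Lemma 3.

If every node ticks, the two allocations can differ only when two entries of $\zeta(t)+\xi$ lie within $\Delta$ of each other. That event has probability at most $n^2\mathbb E\Delta/\sigma=O(\varepsilon)$.

The same comparison shows that $\pi$ is $O(1/\sigma)$-Lipschitz. Since $\|\zeta'\|=O(\beta)$, the last claim follows. ∎

Given $\mathcal F_t$, the allocation $\mathrm{top}(\zeta(t)+\xi)$ is independent across nodes and has mean $Y(t)$. So if $f$ is $F$, $g_j$, $m_h$ or a coordinate function, then
$$\mathbb E\,\bigl|\,\mathbb E[f(B(t+\tau))\mid\mathcal F_t]-f(Y(t))\bigr|=O(\varepsilon).\tag{7}$$
Shifting time by $\tau$ changes the average of a bounded process by $O(\beta\tau)=O(\varepsilon)$. Hence $\mathbb A[f(B)]=\mathbb A[f(Y)]+O(\varepsilon)$, and Lemma 3 gives
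$$\mathbb A[F(X)]=\mathbb A[F(Y)]+O(\varepsilon).\tag{8}$$

#### 5.2.3 Performance Guarantee

**Lemma 5.** *For every fixed $Y^0\in\mathcal D_2$,*
$$\mathbb A\bigl[\langle Y^0-Y,g(Y)\rangle\bigr]\le\frac1T\max_{X'\in\mathcal D_1}\langle X'-Y^0,Z(0)\rangle+O(\varepsilon).$$

*Proof.* Let $\Psi(z)=\mathbb E\max_{X'\in\mathcal D_1}\langle X',z+\xi\rangle-\langle Y^0,z\rangle$. The maximizer is almost surely unique, so $\nabla\Psi=\pi-Y^0$. Since the noise lies in $[0,\sigma]^n$,
$$0\le\Psi(z)\le\max_{X'\in\mathcal D_1}\langle X'-Y^0,z\rangle+n\sigma,\qquad\langle\pi(z)-Y^0,z\rangle\ge-n\sigma.$$
Consequently,
$$\frac d{dt}\Psi(\zeta)=\beta\langle Y-Y^0,g(B)-\zeta\rangle\le\beta\langle Y-Y^0,g(B)\rangle+\beta n\sigma.$$
Integration proves the lemma with $g(B)$ in place of $g(Y)$. In the term at time $t+\tau$, replace $Y(t+\tau)$ by the $\mathcal F_t$-measurable vector $Y(t)$, and then apply (7). Each step costs $O(\varepsilon)$. ∎

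*Proof of the inequalities in Theorems 2 and 3.* Apply Lemma 2 to $Y(t)$ and average. Lemma 5 with $Y^0=X^*$ bounds the inner product by $O(\varepsilon+1/T)$. Now use (8). ∎

## 6. Worst-Case Networks

In all networks below, a single source holds every item. Edges from the source have weight $1$, and all other edges have weight $0$. Only the last hop of each request therefore matters.

### 6.1 Tightness of Theorems 1 and 2

Take a line of $d$ one-slot caches followed by the source. The first node requests $d$ *popular* items at rate $1$ each, and $N>d$ *background* items at rate $\theta\in(0,1)$ each. Then $\mathrm{OPT}=d$. Run either policy from a cold start, and write $B=X$ in the case of GRD.

Under GRD, induction on the requests shows that all nodes have equal scores and equal contents. Indeed, a miss credits them all equally. A hit earns nothing, because either $\kappa=0$ or the next copy lies across an edge of weight zero.

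For both policies, then, every node has $\zeta_{vi}=\lambda_i\tilde m_i$. Here $\lambda_i$ is the rate of item $i$, and $m_i$ indicates that $B$ contains no copy of it. At most $d$ items have copies at any time. So some background item has
$$\zeta_{vi}(t)\ge\theta'(1-e^{-\beta t}),\qquad\text{where }\theta'=\theta(1-d/N).$$

Fix a popular item $i$, and put $q_i=\mathbb A[m_i]$. Whenever $B$ contains $i$, its entry of $\zeta$ is the largest at its node, up to an error of expectation $O(\varepsilon)$. This follows from (5) for GRD, and from Lemma 4 for RGRD at times $t\ge\tau$. Thus
$$\mathbb A[(1-m_i)\tilde m_i]\ge\theta'(1-q_i)-O(\varepsilon+1/T).$$
By (4) and Jensen's inequality, the left side is at most $q_i(1-q_i)+O(1/T)$. Hence $(1-q_i)(\theta'-q_i)\le O(\varepsilon+1/T)$. Since $\theta'<1$,
$$q_i\ge\theta-o(1).\tag{9}$$
Here $o(1)$ vanishes when $\beta\to0$ and $T\to\infty$, in either order, and then $N\to\infty$.

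**The deterministic policy.** Only one distinct item is stored at a time. By (9),
$$\mathbb A[F(X)]\le\theta+(1-\theta)\sum_{i\text{ popular}}(1-q_i)\le\theta+d(1-\theta)^2+o(1).$$
For $\theta=1-1/(2d)$, this is $d\rho_d+o(1)$. Theorem 1 follows. ∎

**The randomized policy.** All nodes have the same marginal $y_i(t)$ for item $i$. By (7) and Jensen's inequality, $q_i\ge(1-\mathbb A[y_i])^d-O(\varepsilon)$. So popular item $i$ occupies at least $d(1-q_i^{1/d})-o(1)$ slots of $B$ on average. Each remaining slot earns at most $\theta$. Therefore
$$\mathbb A[F(X)]\le\sum_{i\text{ popular}}\bigl[1-q_i+\theta-\theta d(1-q_i^{1/d})\bigr]+o(1).$$
The summand is nonincreasing in $q_i$ on $[\theta,1]$. Take $\theta=(d/(d+1))^d$. The value of the summand at $q_i=\theta$ is then $\gamma_d$, so Theorem 2 follows from (9). ∎

### 6.2 Tightness of Theorem 3

We first give a condition under which the randomized policy stays near a prescribed fractional allocation.

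**Lemma 6.** *Let $Y^0\in\mathcal D_2$ have support $J$. Suppose that:*

*(a) at each node that has a slot, $g_j(Y^0)$ takes a common value on the pairs in $J$, and strictly smaller values on the other pairs;*

*(b) $\langle Y^0-Y,g(Y)\rangle>0$ for every $Y\in\mathcal D_2\setminus\{Y^0\}$ supported in $J$.*

*Then $\mathrm{RGRD}(\kappa)$, started with empty caches and $Z(0)=g(Y^0)$, satisfies $\mathbb A[F(X)]\to F(Y^0)$ as $\beta\to0$, for every fixed $T$.*

*Proof.* Consider first the restricted policy that maintains all scores but chooses targets only in $J$. Lemmas 3–5 hold for it unchanged, with $\mathcal D_1$ and $\mathcal D_2$ restricted to allocations supported in $J$. By (a), the maximum in Lemma 5 is then zero. By (b) and compactness, it follows that $\mathbb A[\|Y-Y^0\|]\to0$. Equation (8) now proves the claim for the restricted policy.

Next we show that its scores barely move. The vector $\zeta-g(Y^0)$ is the moving average of $g(B)-g(Y^0)$. Times $s<\tau$ contribute $O(\beta\tau)$ to it. For $s\ge\tau$, split $g(B(s))-g(Y^0)$ into
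$$\eta(s)=g(B(s))-\mathbb E[g(B(s))\mid\mathcal F_{s-\tau}]$$
and a remainder.

The process $\eta$ is bounded, centered, and uncorrelated at times more than $\tau$ apart. Its moving average thus has second moment $O(\beta\tau)$. By (7), the remainder has expected norm $O(\varepsilon+\mathbb E\|Y(s-\tau)-Y^0\|)$. With Lemma 3, this gives, uniformly in $t\le T/\beta$,
$$\mathbb E\|Z(t)-g(Y^0)\|=O\bigl(\varepsilon+T\,\mathbb A[\|Y-Y^0\|]\bigr)\to0.$$
Each $e^{\beta t}z_j(t)$ is nondecreasing in $t$. Applying the last estimate on a fine but fixed grid of values of $\beta t$ therefore shows that
$$\sup_{t\le T/\beta}\|Z(t)-g(Y^0)\|\to0\quad\text{in probability}.$$

By (a), with probability tending to one, every score outside $J$ stays more than $\sigma$ below the scores in $J$ at the same node. On that event the unrestricted policy, driven by the same randomness, coincides with the restricted one. ∎

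**Full credit.** For $\kappa=1$, take two one-slot caches $u,v$ and a small $\delta>0$. Item 1 is requested through both caches at rate $1+\delta$. Item 2 is requested through $u$ alone at rate $1$, and item 3 through $v$ alone at rate $\delta$. Let $Y^0$ store item 1 at $u$ and item 3 at $v$. Condition (a) holds, and (b) is vacuous. The ratio is therefore at most $(1+2\delta)/(2+\delta)$, which tends to $1/2=\alpha(1)$.

**Partial credit.** Now let $\kappa<1$. A *type* is a pair $(k,y)$, where $k$ is a positive integer and $y\in(0,1)$ is rational. It describes a hop protected by $k$ caches, each with marginal $y$. The quantities from the proof of Lemma 2 become
$$q=(1-y)^k,\qquad A=ky\bigl(1-(1-\kappa)y\bigr)(1-y)^{k-1}.$$

We claim that for every $\delta>0$ there are finitely many types $\ell$, with positive probabilities $\omega_\ell$, such that
$$\sum_\ell\omega_\ell(q_\ell-A_\ell)<0,\qquad\sum_\ell\omega_\ell(1-q_\ell)<\alpha(\kappa)+\delta.\tag{10}$$
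Suppose not. Then the convex hull of the points $(q-A,1-q)$ can be separated from the open quadrant described by (10). Some type has $q<A$, so the coefficient of $1-q$ in the separating inequality is positive. We obtain $\mu\ge0$ such that every type satisfies
$$1-q+\mu(q-A)\ge\alpha(\kappa)+\delta.$$
Types with $k=1$ give $S(\mu)\ge\alpha(\kappa)+\delta$. Types with $k\to\infty$ and $ky\to s$ give $P(\mu)\ge\alpha(\kappa)+\delta$. This contradicts (2), and proves the claim.

Both inequalities in (10) are strict. We may therefore assume that $\omega_\ell$ is proportional to $n_\ell y_\ell/A_\ell$ for some positive integers $n_\ell$. Choose a large integer $N$ for which every $Ny_\ell$ is an integer, and put
$$r_\ell=Ny_\ell/A_\ell,\qquad N_\ell=\lfloor r_\ell q_\ell\rfloor+1.$$

An item of type $\ell$ has $N$ *left* nodes and $N_\ell$ other, *right*, nodes. For every $k_\ell$-subset of its left nodes and every right node, it has one request. That request visits the subset, then the right node, and then the source. These requests have equal rates, totaling $r_\ell$.

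Use $M=N+\max_\ell N_\ell$ caches labeled by $\mathbb Z_M$, which form a complete graph together with the source. For each type, fix disjoint left and right sets, and create $n_\ell$ items for each of their $M$ simultaneous cyclic shifts. Give every cache the capacity
$$c=\sum_\ell n_\ell Ny_\ell=\sum_\ell n_\ell r_\ell A_\ell.$$

Storing every item at all its right nodes uses
$$\sum_\ell n_\ell N_\ell\le\sum_\ell n_\ell r_\ell q_\ell+\sum_\ell n_\ell$$
slots per cache. By (10), $\sum_\ell n_\ell r_\ell(A_\ell-q_\ell)$ is a positive constant times $N$. So this placement fits for large $N$, and $\mathrm{OPT}$ equals the total request rate.

Let $Y^0$ give each item of type $\ell$ the marginal $y_\ell$ at its left nodes, and zero elsewhere. Then $Y^0\in\mathcal D_2$, and
$$F(Y^0)/\mathrm{OPT}=\sum_\ell\omega_\ell(1-q_\ell)<\alpha(\kappa)+\delta.$$
A left pair has $g_j(Y^0)=r_\ell A_\ell/(Ny_\ell)=1$. A right pair has $g_j(Y^0)=r_\ell q_\ell/N_\ell<1$. Every other pair has $g_j(Y^0)=0$. This is condition (a).

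**Lemma 7.** *For all sufficiently large $N$, this allocation also satisfies condition (b).*

We prove this in Appendix A. By Lemma 6, the ratio is below $\alpha(\kappa)+\delta$ for every $\delta>0$. This completes the proof of Theorem 3. ∎

## 7. Conclusions

In the worst case, greedy path replication fails because different caches make the same decision. Once they randomize independently, its disregard for hits is an advantage: it guarantees more than $1-1/e$ at every finite depth, whereas exact marginal gains guarantee only $1/2$. A hit can count for up to $1-e/4$ of its saving before the constant $1-1/e$ is lost.

The bad examples for Theorems 1 and 2 apply from a cold start, and with either order of limits. Those for Theorem 3 use a chosen initial state, and let $\beta\to0$ first. We have not determined whether rare fluctuations improve the ratio for $\kappa>0$ over much longer times. The best hit credit at a fixed depth is also open.

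## Appendix A. Proof of Lemma 7

Let $Y\in\mathcal D_2\setminus\{Y^0\}$ be supported on the left pairs. On those pairs $g(Y^0)$ equals $1$, so $\langle Y-Y^0,g(Y^0)\rangle=0$. It therefore suffices to prove that
$$\langle Y-Y^0,g(Y)-g(Y^0)\rangle<0.$$
This expression is a sum over items.

Fix an item of type $(k,y)$, with marginals $y_1,\dots,y_N$ at its left nodes. A bar denotes an average over these nodes. Put $\delta_v=y_v-y$, and let $V$ be the variance of the $y_v$. Then $\overline{\delta^2}=(\bar y-y)^2+V$.

Up to a positive factor common to these nodes, the item's entry of $g(Y)$ at $v$ is $(1-(1-\kappa)y_v)\Pi_v$. Here $\Pi_v$ is the average of $\prod_{l\in I}(1-y_l)$ over the $(k-1)$-subsets $I$ that avoid $v$. Define
$$\Pi(s)=(1-s)^{k-1},\qquad G(s)=(1-(1-\kappa)s)\Pi(s).$$
We must show that, unless every $\delta_v$ vanishes,
$$\frac1N\sum_v\delta_v\bigl[(1-(1-\kappa)y_v)\Pi_v-G(y)\bigr]<0.\tag{11}$$

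**Removing the dependence on $v$.** We claim that, for a constant $C$ depending only on $k$,
$$|\Pi_v-\Pi(\bar y)|\le\frac CN\bigl(|\delta_v|+\overline{|\delta|}\bigr).\tag{12}$$
Choose $I_1,\dots,I_{k-1}$ independently and uniformly from the left nodes. Put $D=\prod_l(1-y_{I_l})-\Pi(y)$, so that $|D|\le\sum_l|\delta_{I_l}|$. Let $E$ be the event that an index repeats or equals $v$. Then
$$\Pi(\bar y)-\Pi_v=\mathbb ED-\mathbb E[D\mid E^c]=\mathbb E[D\mathbf 1_E]-\Pr(E)\,\mathbb E[D\mid E^c].$$
The probability of $E$ is at most $k^2/N$. The same bound holds given that one specified index takes any value other than $v$. Hence
$$|\mathbb E[D\mathbf 1_E]|\le\frac kN\bigl(|\delta_v|+k^2\,\overline{|\delta|}\bigr).$$
Also $|\mathbb E[D\mid E^c]|\le2k\,\overline{|\delta|}$. This proves (12).

**The main term.** By (12), replacing $\Pi_v$ by $\Pi(\bar y)$ changes the left side of (11) by at most $(2C/N)\overline{\delta^2}$. After this replacement, the left side equals
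$$(\bar y-y)\bigl(G(\bar y)-G(y)\bigr)-(1-\kappa)V\,\Pi(\bar y).\tag{13}$$
Since $\kappa<1$, the function $G$ is strictly decreasing on $[0,1]$, and $G'(y)<0$. The first term of (13) is thus at most $-c_1(\bar y-y)^2$ for some $c_1>0$.

If $\bar y\le(1+y)/2$, then $\Pi(\bar y)$ is bounded away from zero, so the second term is at most a negative constant times $V$. Otherwise $(\bar y-y)^2\ge(1-y)^2V/4$, so the first term controls $V$ as well.

In both cases, (13) is at most $-c_0\overline{\delta^2}$, where $c_0>0$ depends only on $k$, $y$ and $\kappa$. So (11) holds once $N>2C/c_0$. There are finitely many types, so one threshold for $N$ serves all items. ∎
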